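\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf A Short Proof of Adaptive Stabilization for an Unstable Heat Equation with Unknown Control Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Du designed an adaptive output feedback for a one-dimensional unstable heat equation whose nonzero boundary control coefficient is known only by its sign. We give a short proof of their stabilization theorem: for all positive gains and all square integrable initial states, the closed loop has a global weak solution, the plant and observer states tend to zero in $L^2$, and the parameter estimate converges. A change of variables reduces the closed loop to two stable heat equations, each with a scalar boundary input, and one ordinary differential equation. The solution then comes from a contraction for a single scalar function of time, and its stability from an energy identity. No Galerkin approximation or compactness argument is needed beyond the textbook linear theory, and the weak solution is also shown to be unique. The same argument gives their observer theorem, for inputs in $L^\infty+L^2$, and their tracking theorem, for references whose derivatives of all orders have a common bound.
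\end{abstract}

\noindent{\bf Keywords:} Adaptive control, heat equation, unknown control coefficient, well-posedness.

\section{Introduction}

The gain of an actuator is often not known to the designer. When a boundary controller adapts to such a gain, the closed loop has nonlinear boundary conditions, and even the existence of its solutions requires proof. This paper is concerned with the model problem
\begin{equation}\label{plant}
\left\{\begin{aligned}
&w_t(x,t)=w_{xx}(x,t),\qquad 0<x<1,\ t>0,\\
&w_x(0,t)=-qw(0,t),\qquad w_x(1,t)=bu(t),
\end{aligned}\right.
\end{equation}
in which $u$ is the control and the end temperatures $w(0,t)$, $w(1,t)$ are measured. The constant $q>0$ is known, and it makes the uncontrolled system unstable. Of the constant $b\neq0$, only the sign is available.

For known $b$, systems of this kind are stabilized by backstepping \cite{Liu,SK04,KS}. Adaptive designs for unknown plant coefficients are collected in \cite{SK10}, and an unknown input gain is treated in \cite{KKC} by regulation-triggered identification. Feng and Du \cite{FD} found an output feedback for \eqref{plant} that multiplies a nominal control by an estimate of $1/b$, a device also known in finite dimensions \cite{KKK}. Their main result is the stabilization theorem \cite[Theorem 3.1]{FD}, which comes with an observer theorem and a tracking theorem. Theirs is the only proof that we know. It uses one Galerkin construction for the observer and a second one for the closed loop, the latter with a rescaling, weak limits and a strong convergence argument. A third construction, for tracking, is omitted there as similar.

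We prove all three theorems, under the same hypotheses, from two lemmas about one system. Two choices make this possible. First, we apply the backstepping transformation to the plant, rather than to the observer, and then subtract the observation error. This leaves two heat equations of the same form, with no source in the interior or at $x=0$. Second, we take as the unknown the only nonlinear boundary term, a scalar function of time. On a short time interval it is the fixed point of a contraction. This also gives uniqueness for the closed loops, which is not asserted in \cite{FD}.

The controllers and the Lyapunov function are those of \cite{FD}, and our treatment of the parameter limit follows the idea used there. The transformation is the usual one from backstepping \cite{KS}. Combining a local contraction with an a priori bound is a classical method \cite{Henry}; see \cite{BKS} for a recent use in the target coordinates of a feedback design. Related well-posedness results for bilinear systems with prescribed inputs appear in \cite{DGHRT}, where the bilinear map is bounded on the state space and so does not involve boundary traces. Apart from Banach's fixed point theorem, the only outside result that we use is Lions' theorem on linear parabolic equations.

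Sections \ref{S2}, \ref{S3} and \ref{S4} recall the three designs and state the theorems, numbered as in \cite{FD}. Their proofs occupy Sections \ref{S5}, \ref{S6} and \ref{S7}, and Section \ref{S8} concludes. The facts needed about the linear heat equation are in the Appendix.

We write $\HH=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norms of $C[0,1]$ and of $L^2(0,T)$, $T<\infty$, are $\|\cdot\|_\infty$ and $\|\cdot\|_T$. We put $X_T=L^2(0,T;C[0,1])$ for $0<T\le\infty$, and $W=L^\infty(0,\infty)+L^2(0,\infty)$. For $d\in W$, absolute continuity of the integral shows that
\begin{equation}\label{omega}
\omega_d(T):=\sup_{t\ge0}\|d\|_{L^2(t,t+T)}<\infty\quad\text{and}\quad\omega_d(T)\to0\ \text{ as }T\to0.
\end{equation}
The letter $C$ denotes constants that are independent of time, of the initial state and of the inputs.

Given $h_0,h_1\in L^2(0,T)$, a \emph{weak solution} on $[0,T]$ of $f_t=f_{xx}$, $f_x(0,t)=h_0(t)$, $f_x(1,t)=h_1(t)$ is a function $f\in C([0,T];\HH)\cap L^2(0,T;H^1(0,1))$ such that, for every $\varphi\in H^1(0,1)$, the function $\langle f,\varphi\rangle$ is absolutely continuous and
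\begin{equation}\label{weak}
\frac{d}{dt}\langle f,\varphi\rangle+\langle f_x,\varphi'\rangle=h_1\varphi(1)-h_0\varphi(0)\quad\text{a.e.}
\end{equation}
In a coupled system each heat equation is understood in this way, boundary values are traces, and the scalar state is absolutely continuous. A solution on $[0,\infty)$ is a solution on every $[0,T]$.

\section{Observer design}\label{S2}

The observer of \cite{FD}, with gain $c_1>0$ and a new input $u_0$, is
\begin{equation}\label{obs}
\left\{\begin{aligned}
&u(t)=\zeta(t)u_0(t),\qquad \hat w_t=\hat w_{xx},\\
&\hat w_x(0,t)=-qw(0,t),\qquad \hat w_x(1,t)=u_0(t)+c_1[w(1,t)-\hat w(1,t)],\\
&\dot\zeta(t)=-\sgn(b)[w(1,t)-\hat w(1,t)]u_0(t).
\end{aligned}\right.
\end{equation}
We call $d\in W$ \emph{exciting} if, for some $\tau>0$,
\begin{equation}\label{PE}
\int_t^{t+\tau}d(s)\,ds\quad\text{does not tend to $0$ as }t\to\infty.
\end{equation}
This is the excitation condition of \cite[(2.10)]{FD}, read without requiring that a limit exist.

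\begin{theorem}\label{T1}
Let $q,c_1>0$, $b\ne0$ and $u_0\in W$. Each initial state in $\HH^2\times\R$ determines exactly one weak solution $(w,\hat w,\zeta)$ of \eqref{plant}, \eqref{obs} on $[0,\infty)$. There is $\zeta_0\in\R$ such that
\[
\|w(\cdot,t)-\hat w(\cdot,t)\|+|\zeta(t)-\zeta_0|\to0\quad\text{as }t\to\infty.
\]
If $u_0$ is exciting, then $\zeta_0=1/b$.
\end{theorem}

\begin{remark}
The Galerkin basis in \cite[(5.4)]{FD} vanishes at $x=0$, so it does not encode the flux conditions at that end. In \eqref{weak} all test functions in $H^1(0,1)$ are allowed, and both boundary conditions are enforced.
\end{remark}

\section{Observer-based stabilizer}\label{S3}

Fix $c_0>0$. The loop is closed by
\begin{equation}\label{fb}
u_0(t)=-(q+c_0)K\hat w(\cdot,t),\qquad K\varphi:=\varphi(1)+q\int_0^1e^{q(1-x)}\varphi(x)\,dx.
\end{equation}
Together, \eqref{plant}, \eqref{obs} and \eqref{fb} form the system \cite[(3.3)]{FD}. The following is the main theorem.

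\begin{theorem}\label{T2}
Let $q,c_0,c_1>0$ and $b\ne0$. Each initial state in $\HH^2\times\R$ determines exactly one weak solution $(w,\hat w,\zeta)$ of \eqref{plant}, \eqref{obs}, \eqref{fb} on $[0,\infty)$. There is $\zeta_0\in\R$ such that
\begin{equation}\label{main}
\|w(\cdot,t)\|+\|\hat w(\cdot,t)\|+|\zeta(t)-\zeta_0|\to0\quad\text{as }t\to\infty.
\end{equation}
\end{theorem}

\begin{remark}
One cannot assert that $\zeta_0=1/b$, because $(0,0,\zeta)$ is an equilibrium for every constant $\zeta$.
\end{remark}

\section{Performance output tracking}\label{S4}

Let the reference $r\in C^\infty[0,\infty)$ satisfy
\begin{equation}\label{ref}
\sup_{t\ge0,\ j\ge0}|r^{(j)}(t)|<\infty.
\end{equation}
As in motion planning for the heat equation \cite{LMR,KS}, set
\begin{equation}\label{v}
v(x,t)=\sum_{j=0}^\infty r^{(j)}(t)\left[\frac{x^{2j}}{(2j)!}-\frac{qx^{2j+1}}{(2j+1)!}\right].
\end{equation}
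The tracking controller of \cite[(4.11)]{FD} is
\begin{equation}\label{track}
\left\{\begin{aligned}
&u(t)=\zeta(t)u_0(t),\qquad u_0(t)=v_x(1,t)-(q+c_0)K\hat z(\cdot,t),\\
&\hat z_t=\hat z_{xx},\qquad \hat z_x(0,t)=-q[w(0,t)-r(t)],\\
&\hat z_x(1,t)=u_0(t)-v_x(1,t)+c_1[w(1,t)-v(1,t)-\hat z(1,t)],\\
&\dot\zeta(t)=-\sgn(b)[w(1,t)-v(1,t)-\hat z(1,t)]u_0(t).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{T3}
Let $q,c_0,c_1>0$ and $b\ne0$, and assume \eqref{ref}. Each initial state in $\HH^2\times\R$ determines exactly one weak solution $(w,\hat z,\zeta)$ of \eqref{plant}, \eqref{track} on $[0,\infty)$. It satisfies
\begin{equation}\label{trackconcl}
\int_0^\infty|w(0,t)-r(t)|^2dt<\infty,\qquad
\sup_{t\ge0}\big[\|w(\cdot,t)\|+\|\hat z(\cdot,t)\|+|b\zeta(t)-1|\big]<\infty.
\end{equation}
If $v_x(1,\cdot)$ is exciting, then $\zeta(t)\to1/b$ as $t\to\infty$.
\end{theorem}

For a constant reference $r^*\neq0$, the function $v_x(1,\cdot)=-qr^*$ is exciting. This case is \cite[Corollary 4.1]{FD}.

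\section{Proof of Theorem \ref{T1}}\label{S5}

All three theorems will be reduced to the system
\begin{equation}\label{core}
\left\{\begin{aligned}
&\tw_t=\tw_{xx},\quad \tw_x(0,t)=0,\quad \tw_x(1,t)+c_1\tw(1,t)=\theta(t)u_0(t),\\
&g_t=g_{xx},\quad g_x(0,t)=0,\quad g_x(1,t)+c_0g(1,t)=L_0\tw(\cdot,t),\\
&u_0(t)=d(t)+L_1\tw(\cdot,t)+L_2g(\cdot,t),\\
&\dot\theta(t)=-|b|u_0(t)\tw(1,t).
\end{aligned}\right.
\end{equation}
Both heat equations here are of the form treated in Lemma \ref{Llin} of the Appendix. We abbreviate $N(t)=\|\tw(\cdot,t)\|+\|g(\cdot,t)\|+|\theta(t)|$.

\begin{lemma}\label{Lex}
Let $c_0,c_1>0$, $b\ne0$ and $d\in W$, and let $L_0,L_1,L_2$ be bounded linear functionals on $C[0,1]$. For each initial state in $\HH^2\times\R$, system \eqref{core} has exactly one weak solution $(\tw,g,\theta)$ on $[0,\infty)$, and
\begin{equation}\label{bound}
\sup_{t\ge0}N(t)+\|\tw\|_{X_\infty}+\|g\|_{X_\infty}\le CN(0).
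\end{equation}
\end{lemma}

\begin{proof}
{\it (1) A priori bound.} For a solution on $[0,T]$, put $E=\|\tw\|^2+\theta^2/|b|$. The energy identity \eqref{energy} and the last line of \eqref{core} give
\begin{equation}\label{Edot}
\dot E(t)=-2\|\tw_x(\cdot,t)\|^2-2c_1\tw(1,t)^2.
\end{equation}
Since $\|\tw\|_\infty\le|\tw(1,t)|+\|\tw_x\|$, this bounds $\|\tw\|$, $|\theta|$ and $\|\tw\|_{X_T}$ by $CN(0)$. Hence $\|L_0\tw\|_T\le CN(0)$, and \eqref{linest} bounds $\|g\|$ and $\|g\|_{X_T}$ by $CN(0)$ as well. Thus \eqref{bound} holds on $[0,T]$, with a constant independent of $T$. Denote its right side by $R$.

{\it (2) Contraction.} Start at any time $t_0\ge0$ from any state with $N(t_0)\le R$, and shift $t_0$ to $0$. The shift does not increase $\omega_d$. Let $T\le1$ and let $B$ be the closed unit ball of $L^2(0,T)$. Given $h\in B$, put $h$ in place of $\theta u_0$ in the first line of \eqref{core}, and solve the four lines from top to bottom. This yields $\tw$, $g$, $u_0$ and $\theta$ in turn. Define
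\[
\Phi h=\theta u_0.
\]
The fixed points of $\Phi$ correspond exactly to the solutions on $[0,T]$ with $\theta u_0\in B$.

Write $y=\tw(1,\cdot)$, and let $\Delta$ denote the difference of the quantities that belong to two elements of $B$. Apply \eqref{linest} to $\tw$ and then to $g$. Apply it also to $\Delta\tw$ and then to $\Delta g$, which solve the same linear equations from a zero initial state. With $\varepsilon=C(R+1)T^{1/4}+\omega_d(T)$ we obtain
\[
\|y\|_T,\ \|u_0\|_T\le\varepsilon,\qquad
\|\Delta y\|_T,\ \|\Delta u_0\|_T\le\varepsilon\|\Delta h\|_T.
\]
Since $\theta(t)=\theta(0)-|b|\int_0^tu_0y\,ds$, the Cauchy--Schwarz inequality gives $|\theta|\le R+|b|\varepsilon^2$ and $|\Delta\theta|\le2|b|\varepsilon^2\|\Delta h\|_T$. Therefore
\[
\|\Phi h\|_T\le(R+|b|\varepsilon^2)\varepsilon,\qquad
\|\Delta(\Phi h)\|_T\le(R+3|b|\varepsilon^2)\varepsilon\,\|\Delta h\|_T.
\]
By \eqref{omega}, there is $T_R\in(0,1]$, independent of $t_0$, such that $(R+3|b|\varepsilon^2)\varepsilon\le\frac12$ for all $T\le T_R$. For such $T$, the map $\Phi$ is a contraction of $B$ into itself and has exactly one fixed point.

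{\it (3) Continuation and uniqueness.} By (1), a solution on $[0,t_0]$ has $N(t_0)\le R$, so (2) extends it to $[0,t_0+T_R]$. Repeating this gives a solution on $[0,\infty)$, and it satisfies \eqref{bound}. Suppose that two distinct solutions have the same initial state, and let $[0,t_0]$ be the largest interval on which they agree. For small $T\le T_R$, both products $\theta u_0$ lie in the unit ball of $L^2(t_0,t_0+T)$. By (2) the solutions agree on $[t_0,t_0+T]$, a contradiction.
\end{proof}

\begin{lemma}\label{Lconv}
For the solution in Lemma \ref{Lex}, there is $\theta_*\in\R$ such that
\[
\|\tw(\cdot,t)\|+\|g(\cdot,t)\|+|\theta(t)-\theta_*|\to0\quad\text{as }t\to\infty.
\]
If $d$ is exciting, then $\theta_*=0$.
\end{lemma}

\begin{proof}
By \eqref{bound}, $\theta$ is bounded, and $u_0-d$ and $L_0\tw$ belong to $L^2(0,\infty)$. So both boundary inputs $\theta u_0$ and $L_0\tw$ lie in $W$, and Lemma \ref{Llin}(iii) gives $\|\tw\|+\|g\|\to0$. Since $E$ is nonincreasing by \eqref{Edot}, $\theta^2=|b|(E-\|\tw\|^2)$ has a limit. If this limit is positive, the continuous function $\theta$ eventually keeps one sign. In either case $\theta$ has a limit $\theta_*$.

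Fix $\tau>0$. Taking $\varphi=1$ in \eqref{weak} for $\tw$, we find
\[
\int_t^{t+\tau}\theta u_0\,ds=\langle\tw(\cdot,t+\tau)-\tw(\cdot,t),1\rangle+c_1\int_t^{t+\tau}\tw(1,s)\,ds\to0.
\]
The integral of $\theta u_0-\theta_*d=(\theta-\theta_*)d+\theta(u_0-d)$ over $(t,t+\tau)$ also tends to $0$, by \eqref{omega} and because $u_0-d\in L^2(0,\infty)$. Hence $\theta_*\int_t^{t+\tau}d(s)\,ds\to0$, and \eqref{PE} forces $\theta_*=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\tw=w-\hat w$ and $\theta=b\zeta-1$. Subtracting the observer from the plant shows that \eqref{plant}, \eqref{obs} is equivalent to \eqref{plant} with $u=\zeta u_0$, together with \eqref{core} for
\[
d=u_0,\qquad L_0=L_1=L_2=0,\qquad c_0=1,\qquad g=0.
\]
Lemma \ref{Lex} determines $(\tw,\theta)$ uniquely. Lemma \ref{Llin}(i), with $k=q$, $c=0$ and $h=b\zeta u_0$, then determines $w$ uniquely. The limits follow from Lemma \ref{Lconv}, with $\zeta_0=(1+\theta_*)/b$.
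\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S6}

To cover tracking at the same time, we allow a signal $d\in W$ in the closed loop:
\begin{equation}\label{loop}
\left\{\begin{aligned}
&z_t=z_{xx},\quad z_x(0,t)=-qz(0,t),\quad z_x(1,t)=b\zeta(t)u_0(t)-d(t),\\
&\hat z_t=\hat z_{xx},\quad \hat z_x(0,t)=-qz(0,t),\quad \hat z_x(1,t)=u_0(t)-d(t)+c_1[z(1,t)-\hat z(1,t)],\\
&u_0(t)=d(t)-(q+c_0)K\hat z(\cdot,t),\\
&\dot\zeta(t)=-\sgn(b)[z(1,t)-\hat z(1,t)]u_0(t).
\end{aligned}\right.
\end{equation}
The backstepping transformation and its inverse are
\[
(\Pi f)(x)=f(x)+q\int_0^xe^{q(x-s)}f(s)\,ds,\qquad(\Pi^{-1}p)(x)=p(x)-q\int_0^xp(s)\,ds.
\]
Indeed, both formulas say that $p=P'$, where $P'=qP+f$ and $P(0)=0$. Thus $\Pi$ is an isomorphism of $\HH$ and of $H^1(0,1)$, with $(\Pi f)(0)=f(0)$ and $(\Pi f)(1)=Kf$. Consequently
\begin{equation}\label{change}
\tw=z-\hat z,\qquad g=\Pi z-\tw,\qquad\theta=b\zeta-1
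\end{equation}
is an affine isomorphism of $\HH^2\times\R$ and of $H^1(0,1)^2\times\R$.

\begin{lemma}\label{Ltr}
Let $q,c_0,c_1>0$, $b\neq0$ and $d\in W$. Under \eqref{change}, the weak solutions of \eqref{loop} correspond exactly to those of \eqref{core} with
\[
L_0f=(q+c_0)Kf+(c_1-c_0)f(1),\quad L_1f=(q+c_0)[Kf-f(1)],\quad L_2f=-(q+c_0)f(1).
\]
\end{lemma}

\begin{proof}
Put $p=\Pi z=\tw+g$. Since $K\hat z=p(1,t)-K\tw$, the third lines of \eqref{loop} and \eqref{core} agree. The last lines also agree, and the difference of the two heat equations in \eqref{loop} is the first line of \eqref{core}. It remains to transform the equation for $z$.

For $\varphi\in H^1(0,1)$, let $\psi(x)=\varphi(x)-q\int_x^1\varphi(s)\,ds$. The map $\varphi\mapsto\psi$ is $\Pi^{-1}$ conjugated by the reflection $x\mapsto1-x$, so it is a bijection of $H^1(0,1)$. We have $\psi(1)=\varphi(1)$ and, by Fubini's theorem, $\langle z,\varphi\rangle=\langle p,\psi\rangle$. From $z_x=p_x-qp$ and $\varphi'=\psi'-q\varphi$ we get
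\[
\langle z_x,\varphi'\rangle=\langle p_x,\psi'\rangle-q\int_0^1(p\varphi)_x\,dx
=\langle p_x,\psi'\rangle-qp(1,t)\psi(1)+qz(0,t)\varphi(0).
\]
By \eqref{weak}, the first line of \eqref{loop} is therefore equivalent to
\[
p_t=p_{xx},\qquad p_x(0,t)=0,\qquad p_x(1,t)=(1+\theta)u_0-d+qp(1,t).
\]
Now subtract the equation for $\tw$. The nonlinear term $\theta u_0$ cancels, leaving $g_t=g_{xx}$, $g_x(0,t)=0$ and
\[
\begin{aligned}
g_x(1,t)&=u_0-d+qp(1,t)+c_1\tw(1,t)\\
&=-c_0p(1,t)+(q+c_0)K\tw+c_1\tw(1,t)=-c_0g(1,t)+L_0\tw.
\end{aligned}
\]
This is the second line of \eqref{core}. Every step is reversible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The closed loop is \eqref{loop} with $d=0$ and $(z,\hat z)=(w,\hat w)$. Lemmas \ref{Ltr} and \ref{Lex} give existence and uniqueness. Since $w=\Pi^{-1}(\tw+g)$, $\hat w=w-\tw$ and $\zeta=(1+\theta)/b$, Lemma \ref{Lconv} gives \eqref{main}.
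\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S7}

By \eqref{ref}, the series \eqref{v} and its termwise derivatives converge uniformly on $[0,1]\times[0,\infty)$. Hence $v$ is smooth, $v$ and $v_x$ are bounded, and
\[
v_t=v_{xx},\qquad v(0,t)=r(t),\qquad v_x(0,t)=-qr(t).
\]
So the substitution $z=w-v$ turns \eqref{plant}, \eqref{track} into \eqref{loop} with $d=v_x(1,\cdot)\in L^\infty(0,\infty)$. Lemmas \ref{Ltr} and \ref{Lex} give existence and uniqueness. Since
\[
w=v+\Pi^{-1}(\tw+g),\qquad\hat z=\Pi^{-1}(\tw+g)-\tw,\qquad w(0,t)-r(t)=\tw(0,t)+g(0,t),
\]
both assertions in \eqref{trackconcl} follow from \eqref{bound}. If $d$ is exciting, Lemma \ref{Lconv} gives $b\zeta-1=\theta\to0$.\qed

\section{Conclusions}\label{S8}

The observer, the stabilizer and the tracking controller of \cite{FD} are three instances of system \eqref{core}. In that system the nonlinear boundary term drives the observation error alone, and there the update law cancels it in the energy identity. The remaining component is a stable linear heat equation with a square integrable input. Existence and uniqueness rest on the factor $T^{1/4}$ in \eqref{linest}. That factor comes from parabolic smoothing, and we make no claim about wave or beam equations.

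\section{Appendix}

We use Lions' theorem in the following form; see \cite[Theorem 10.9]{Brezis} and \cite[Chapter III, Lemmas 1.1 and 1.2]{Temam}. Let $V=H^1(0,1)$, and let $a$ be a bounded bilinear form on $V$ with $a(\varphi,\varphi)\ge\alpha\|\varphi\|_V^2-\beta\|\varphi\|^2$ for some $\alpha>0$, $\beta\in\R$. For $f_0\in\HH$ and $F\in L^2(0,T;V^*)$, there is exactly one $f\in C([0,T];\HH)\cap L^2(0,T;V)$ with $f(0)=f_0$ such that
\[
\frac d{dt}\langle f,\varphi\rangle+a(f,\varphi)=F(\varphi)\quad\text{for all }\varphi\in V
\]
in the sense of distributions. Moreover, $\|f\|^2$ is absolutely continuous and $\frac12\frac d{dt}\|f\|^2+a(f,f)=F(f)$ a.e.

\begin{lemma}\label{Llin}
Let $k,c\in\R$, $0<T<\infty$, $f_0\in\HH$ and $h\in L^2(0,T)$, and consider
\[
f_t=f_{xx},\qquad f_x(0,t)=-kf(0,t),\qquad f_x(1,t)+cf(1,t)=h(t),\qquad f(\cdot,0)=f_0.
\]
\begin{enumerate}
\item[(i)] This problem has exactly one weak solution on $[0,T]$.
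\item[(ii)] If $k=0$ and $c>0$, then $\|f\|^2$ is absolutely continuous,
\begin{equation}\label{energy}
\frac12\frac d{dt}\|f\|^2+\|f_x\|^2+cf(1,t)^2=h(t)f(1,t)\quad\text{a.e.},
\end{equation}
and, with $C$ depending only on $c$,
\begin{equation}\label{linest}
\max_{[0,T]}\|f\|\le C\big(\|f_0\|+\|h\|_T\big),\qquad
\|f\|_{X_T}\le C\min\{1,T^{1/4}\}\big(\|f_0\|+\|h\|_T\big).
\end{equation}
\item[(iii)] If $k=0$, $c>0$, $h\in W$, and the solution on $[0,\infty)$ lies in $X_\infty$, then $\|f(\cdot,t)\|\to0$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $\varphi\in H^1(0,1)$ satisfies
\begin{equation}\label{sup}
\|\varphi\|_\infty\le|\varphi(1)|+\|\varphi'\|,\qquad\|\varphi\|_\infty^2\le\|\varphi\|^2+2\|\varphi\|\,\|\varphi'\|.
\end{equation}
The second inequality follows by integrating $\varphi(x)^2\le\varphi(s)^2+2\|\varphi\|\,\|\varphi'\|$ in $s$. Together with Young's inequality, it shows that the form
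\[
a(f,\varphi)=\langle f',\varphi'\rangle-kf(0)\varphi(0)+cf(1)\varphi(1)
\]
meets the hypothesis of Lions' theorem with $\alpha=\frac12$. Taking $F(\varphi)=h\varphi(1)$ gives (i) and \eqref{energy}.

In \eqref{energy} we use $2hf(1,t)\le cf(1,t)^2+h^2/c$ to get, for $t\le T$,
\[
\|f(\cdot,t)\|^2+\int_0^t\big[2\|f_x(\cdot,s)\|^2+cf(1,s)^2\big]ds\le M^2:=\|f_0\|^2+\|h\|_T^2/c.
\]
The first inequality in \eqref{sup} now gives $\|f\|_{X_T}\le(1+c^{-1/2})M$. The second gives $\|f\|_{X_T}^2\le(T+\sqrt{2T})M^2$. This proves \eqref{linest}.

For (iii), put $I(t)=\|f\|_{L^2(t-1,t;C[0,1])}$ for $t\ge1$, so that $I(t)\to0$. By \eqref{energy},
\[
\|f(\cdot,t)\|^2\le\|f(\cdot,s)\|^2+2\omega_h(1)I(t)\quad\text{for }t-1\le s\le t.
\]
Integrating in $s$ yields $\|f(\cdot,t)\|^2\le I(t)^2+2\omega_h(1)I(t)\to0$.
\end{proof}

\end{document}
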